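# MONOTROPIC PROGRAMMING WITHOUT SUBSPACES: EQUILIBRIUM AND DUALITY

Claude

*Autonomous unpublished manuscript*

The equilibrium problem of monotropic programming asks for vectors $x$ and $v$, in complementary subspaces of $R^n$, such that each pair $(x_j,v_j)$ lies on a given maximal monotone curve. We determine all pairs of sets that can replace the subspaces without disturbing the existence criterion or the interchangeability of solutions. They are given by nonlinear Tucker tableaus with the sign patterns of an oriented matroid. Among these pairs, only the subspaces, up to a change of scale on each axis, admit a separable variational principle. For networks with nonlinear gains, the oriented matroid is always that of a linear system. The existence criterion alone can be met over every oriented matroid. None of these results assumes smoothness.

## 1. INTRODUCTION

In a monotropic programming problem, a separable convex function is minimized over a subspace $C$ of $R^n$. The optimality conditions involve the subspace $D=C^\perp$ and, for each $j$, the graph $\Gamma_j$ of the subdifferential of the $j$th cost function. Such graphs are the maximal totally ordered subsets of $R^2$, and we call them *curves*. The conditions make sense for any two nonempty sets $S,T\subset R^n$:

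$$\text{find } x\in S \text{ and } v\in T \text{ with } (x_j,v_j)\in\Gamma_j \text{ for } j=1,\dots,n. \tag{E}$$

When $S=C$ and $T=D$, the theory begun by Minty [10] for networks and completed by Rockafellar [13], [14, §3] provides three properties, valid for all choices of curves.

**(I) Existence.** Problem (E) is solvable whenever some $\bar x\in S$ has every $\bar x_j$ in the first projection of $\Gamma_j$, and some $\bar v\in T$ has every $\bar v_j$ in the second projection of $\Gamma_j$.

**(II) Interchangeability.** If $(x,v)$ and $(x',v')$ solve (E), so does $(x,v')$.

**(III) Variational principle.** To each index $j$ and curve $\Gamma_j$ one can attach a function $f_j:R\to(-\infty,+\infty]$, depending on nothing else, with the following effect. Whenever (E) is solvable, $F(x)=\sum_j f_j(x_j)$ has a finite minimum over $S$, attained at precisely those $x$ that occur in solutions to (E).

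Rockafellar [14] suggests that monotropic programming is about as far as the combinatorics and duality of linear programming can be carried together. Yet (I)–(III) say nothing of linearity, convexity or continuity. Could other sets serve in place of $C$ and $D$? One may always *rescale*, by applying an increasing bijection of $R$ to each of the $2n$ variables separately. The question is whether anything else is possible.

Call $(S,T)$ an *equilibrium pair* if it satisfies (I) and (II). Theorem 1 in §2 describes all such pairs. They have Tucker tableaus, pivoting and elementary directions, but they can be truly nonlinear. Theorem 2 in §3 shows that an equilibrium pair satisfies (III) only if it is a rescaled pair of complementary subspaces. Thus (I)–(III) characterize monotropic programming. In particular, a variational principle on the primal side alone brings with it the dual problem and the absence of a duality gap.

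One may then ask whether nonlinear equilibrium pairs can have sign patterns that no subspace has. Theorem 3 in §4 says they cannot in the case of networks with gains, however singular the gain relations may be. For general pairs we prove this only under a Lipschitz condition, and the unrestricted case is left open. Once (II) is given up, Theorem 4 in §5 shows that every oriented matroid supports (I).

Several earlier lines of work are close. Sandberg and Willson [15] and Müller and Regensburger [12] replace orthogonality by sign conditions, while keeping the constraints linear. Bland [5] and Todd [16] extend linear programming and complementarity to oriented matroids, with sign vectors in place of real variables. Basu, Gabrielov and Vorobjov [3] attach a matroid to a class of monotone maps resembling our tableaus, assumed definable in an o-minimal structure. Here $S$ and $T$ start out as arbitrary sets.

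## 2. EQUILIBRIUM AND NONLINEAR TUCKER REPRESENTATIONS

Two vectors are *sign-orthogonal* if their coordinatewise products are all zero or include both signs. A *difference* of $S$ is a vector $x'-x$ with $x,x'\in S$.

**Proposition 1:** *Property* (II) *holds if and only if every difference of $S$ is sign-orthogonal to every difference of $T$.*

Proof: For two solutions, the products $(x'_j-x_j)(v'_j-v_j)$ are nonnegative. Sign-orthogonality makes them vanish, and then $(x_j,v'_j)$ is one of the two given points of $\Gamma_j$.

Conversely, suppose sign-orthogonality fails. After exchanging $v$ and $v'$ if necessary, all the products are nonnegative and the $k$th is positive. Pass $\Gamma_j$ through $(x_j,v_j)$ and $(x'_j,v'_j)$, using a straight line for $j=k$. Then $(x_k,v'_k)\notin\Gamma_k$, contrary to (II). ∎

**Proposition 2:** *Let $(S,T)$ be an equilibrium pair, and partition the indices into $\{k\}$, $P$ and $Q$. Exactly one of the following holds:*

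(a) *some difference of $S$ vanishes on $P$ but not at $k$;*

(b) *some difference of $T$ vanishes on $Q$ but not at $k$.*

*In case* (a), *from any $x\in S$ one can pass to a point of $S$ with the same $x_P$ and any prescribed $x_k$. The analogous statement holds in case* (b).

Proof: The alternatives exclude each other by Proposition 1. Fix $x\in S$ and $v\in T$. Let $\Gamma_j$ be the vertical line at $x_j$ for $j\in P$ and the horizontal line at $v_j$ for $j\in Q$. Let $\Gamma_k$ be any line of slope 1. By (I) there are $x'\in S$ and $v'\in T$ with $x'_P=x_P$, $v'_Q=v_Q$, and $x'_k-v'_k$ prescribed. If (b) fails, then $v'_k=v_k$, so $x'_k$ is arbitrary. The other case is symmetric. ∎

We need some standard facts about oriented matroids [4, Chapter 3]. An oriented matroid $M$ is obtained by signing the circuits and cocircuits of a matroid, each in two opposite ways, so that every circuit is sign-orthogonal to every cocircuit [4, Theorem 3.4.3]. Its *vectors* are the sign vectors that are sign-orthogonal to all cocircuits. They are closed under composition, and each is a union of circuits that agree with it in sign. Its *covectors* are the vectors of the dual $M^*$, and they are sign-orthogonal to all vectors of $M$. Any two elements of a circuit form its intersection with some cocircuit.

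Throughout, $B$ denotes a basis and $N$ its complement. Thus $B$ contains no circuit and $N$ no cocircuit. For $k\in N$, the only nonzero vectors supported in $B\cup\{k\}$ are the two signings of the fundamental circuit. The oriented matroid of a subspace $C$ has as circuits the sign patterns of the elementary vectors of $C$.

Call $S$ a *monotone model* of $M$ if

$$\text{the sign pattern of every difference of } S \text{ is a vector of } M, \tag{2.1}$$

$$x\mapsto x_N \text{ maps } S \text{ onto } R^N \text{ for every basis } B. \tag{2.2}$$

**Proposition 3:** *For each basis $B$, a monotone model $S$ is described by a nonlinear Tucker tableau*

$$x_i=\varphi_i(x_N),\qquad i\in B. \tag{2.3}$$

*The functions $\varphi_i$ are continuous. As a function of $x_k$ alone, $\varphi_i$ is an increasing bijection of $R$, a decreasing bijection, or a constant. The case is determined by the sign at $i$ of the fundamental circuit that is positive at $k$.*

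Proof: The projection in (2.2) is injective because $B$ contains no circuit. When only $x_k$ changes among the variables in $N$, the difference has the signs of the fundamental circuit. If that circuit contains $i$, exchanging $i$ and $k$ gives another basis, so $x_i$ takes all real values by (2.2). Monotone bijections of $R$ are continuous, and a function that is monotone and continuous in each variable is jointly continuous. ∎

Hence, starting from any point of $S$, one can move with the signs of any circuit, changing a chosen variable of the circuit by any amount. These are the elementary directions. It also follows that the sets $N$ are the only index sets onto which $S$ projects bijectively: injectivity excludes circuits from the complement, and surjectivity excludes cocircuits from the set.

**Theorem 1:** *Nonempty sets $S,T\subset R^n$ form an equilibrium pair if and only if, for some oriented matroid $M$, they are monotone models of $M$ and $M^*$ respectively.*

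Proof of necessity: Take as circuits the minimal nonempty supports of differences of $S$, and as cocircuits those of $T$. By Minty's theorem [11], two such families of incomparable sets belong to a dual pair of matroids under two conditions. First, no circuit meets a cocircuit in exactly one element. Second, for each partition $\{k\},P,Q$, the index $k$ lies in a circuit within $Q\cup\{k\}$ or in a cocircuit within $P\cup\{k\}$.

The first condition follows from Proposition 1. For the second, suppose case (a) of Proposition 2 holds. Choose a difference $x'-x$ as in (a) whose support $U$ is as small as possible. Suppose a nonzero difference had support $U'$ properly within $U$. Then $k\notin U'$. By Proposition 2 we could alter $x'$ within $U'$ so as to make it agree with $x$ at one index of $U'$. This contradicts the choice of $U$, so $U$ is a circuit. Case (b) is symmetric.

Any two elements of a circuit are cut out by a cocircuit. Proposition 1 therefore fixes the signs of a difference supported on a circuit, up to reversal, and likewise for cocircuits. These signings define an oriented matroid $M$ for which (2.1) holds.

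For $k\in N$, case (b) fails when $Q=B$, because $N$ contains no cocircuit. So the variables in $N$ can be reset one at a time, which gives (2.2). The argument for $T$ is the same. ∎

The passage from functional dependence to a matroid parallels that of Brickell and Davenport [6] for finite alphabets. As for sufficiency, (II) is immediate from Proposition 1, and (I) will be proved in §5.

Notice that $S$ and $T$ are tied together only through $M$. Any model of $M$ can be paired with any model of $M^*$. For example, take

$$S=\{x\mid x_1=x_2=x_3\},\qquad T=\{v\mid v_3=-\varphi(v_1,v_2)\},\qquad \varphi(s,t)=s+t+\tfrac12\sin s\,\sin t. \tag{2.4}$$

This is an equilibrium pair, but no rescaling turns $T$ into a plane. Indeed, since $\varphi(s,0)=\varphi(0,s)=s$, such a rescaling would give an injective $b$ with $b(\varphi(s,t))=b(s)+b(t)$, and $\varphi$ would be associative. But the two ways of combining $\pi/2,\pi/2,\pi$ yield $2\pi+\frac12$ and $2\pi-\frac12$.

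## 3. VARIATIONAL PRINCIPLES AND LINEARITY

In (III) the functions $f_j$ are arbitrary, and no dual objective is postulated. Nevertheless examples such as (2.4) are ruled out.

**Theorem 2:** *An equilibrium pair satisfies* (III) *if and only if it can be rescaled to a pair $(C,C^\perp)$, where $C$ is a subspace.*

Sufficiency is the variational principle of [14, §3], applied to the rescaled curves. For necessity, assume (III) and translate so that $0\in S$ and $0\in T$. We shall recover the inner product from the functions $f_j$.

By Proposition 3, $S$ and $T$ are products over the connected components of $M$. On a component with one element, one factor is $R$ and the other is $\{0\}$, so there is nothing to prove. Call the remaining indices *proper*. For a proper index $j$, both $x_j$ and $v_j$ take all real values.

Let $f_j^t$ be the function attached to the horizontal line at height $t$. If $v\in T$ and each $\Gamma_j$ is horizontal at $v_j$, every $x\in S$ occurs in a solution. So $\sum_j f_j^{v_j}(x_j)$ is finite and constant on $S$. For proper $j$ we can therefore define

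$$c_j(s,t)=f_j^t(s)-f_j^t(0)-f_j^0(s)+f_j^0(0).$$

For the other indices this expression vanishes on $S\times T$. Thus for every component $K$ of proper indices,

$$\sum_{j\in K}c_j(x_j,v_j)=0\quad\text{for all } x\in S,\ v\in T. \tag{3.1}$$

**Proposition 4:** *If $k$ is proper, $s<s'$ and $t<t'$, then*

$$c_k(s',t')-c_k(s,t')>c_k(s',t)-c_k(s,t).$$

Proof: Choose a circuit $Z$ and a cocircuit $Y$, both positive at $k$, that meet in exactly $k$ and one other index $i$. Then $Y_i=-Z_i$. Take $x,x'\in S$ with $x_k=s$, $x'_k=s'$ and $\operatorname{sign}(x'-x)=Z$. Take $v,v'\in T$ with $v_k=t$, $v'_k=t'$ and $\operatorname{sign}(v'-v)=Y$.

For $j\ne k$, let $\Gamma_j$ be the horizontal segment at height $v_j$ between $x_j$ and $x'_j$, completed by a downward ray at its left end and an upward ray at its right end.

If $\Gamma_k$ is horizontal at $t$, both $(x,v)$ and $(x',v)$ solve (E). Hence $F(x')=F(x)$, with all terms finite. If $\Gamma_k$ is horizontal at $t'$, then $(x,v')$ solves (E), but $(x',v')$ fails at index $i$. By (II), $x'$ occurs in no solution, so now $F(x')>F(x)$. The terms with $j\ne k$ are the same in both cases, and subtraction gives the result. ∎

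In particular, $c_k$ is strictly monotone in each argument when the other is nonzero. The next step is the familiar uniqueness argument for additive scales (cf. [1], [9]).

**Proposition 5:** *If $k$ lies in a cocircuit with at least three elements, then $c_k(s,t)=a_k(s)b_k(t)$. Here $a_k$ and $b_k$ are strictly increasing and vanish at $0$, and $a_k$ maps onto $R$.*

Proof: Let the cocircuit $Y$ contain $k,i,l$. For $t\neq0$, choose $v^t\in T$ with signs $\pm Y$ and $v^t_k=t$. Consider the points of $S$ that vanish on the rest of $Y$. Among these points, any two of $x_k,x_i,x_l$ can be prescribed. By (3.1),

$$c_k(x_k,v_k^t)+c_i(x_i,v_i^t)+c_l(x_l,v_l^t)=0. \tag{3.2}$$

Use the three terms of (3.2) for $t=1$ as new coordinates. Put $a_k=c_k(\cdot,1)$ and $A=a_k(R)$.

If $r,r'\in A$, the triples $(r,-r,0)$ and $(r',0,-r')$ occur. Hence so does $(r+r',-r,-r')$. From $(r,-r,0)$ we also get $(0,-r,r)$ and then $(-r,0,r)$. Thus $A$ is an uncountable subgroup of $R$, hence dense. A monotone function with dense range is continuous, so $A=R$.

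Now apply (3.2), with general $t$, to the first three of these triples. It shows that $r\mapsto c_k(a_k^{-1}(r),t)$ is additive. Being monotone, this function is multiplication by a number $b_k(t)$. Put $b_k(0)=0$. By Proposition 4, $b_k$ is strictly increasing. ∎

**Proof of Theorem 2:** We may treat one component of proper indices at a time.

Suppose $|N|\ge2$. Any two indices lie in a common cocircuit. If all cocircuits through $k$ had two elements, every variable on $S$ would be a function of $x_k$, contrary to $|N|\ge2$. So Proposition 5 applies to every $k$. Write $a$ and $b$ for the resulting coordinatewise maps. By (3.1), $a(S)$ is orthogonal to $b(T)$. The fundamental cocircuits show that $b(T)$ spans at least $|B|$ dimensions. Thus $a(S)$ lies in a subspace of dimension at most $|N|$. Since it projects onto $R^N$, it is all of that subspace.

If instead $|N|=1$, the variables on $S$ are monotone bijections of one another, and $S$ can be rescaled to a line.

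Equation (3.1) and Proposition 4 are symmetric in $x$ and $v$, so the same reasoning applies to $T$. If $|N|\ge2$ and $|B|\ge2$, the two factorizations of $c_k$ agree up to positive constants. Then $a$ and $b$ are both rescalings, and $b(T)=a(S)^\perp$. Otherwise one of the two rescaled sets is a line. It has the same sign pattern as the orthogonal complement of the other, and positive multipliers on its coordinates make the two coincide. ∎

## 4. NETWORKS WITH NONLINEAR GAINS

Although an equilibrium pair need not be linear, its oriented matroid may still be *realizable*, that is, equal to the oriented matroid of a subspace.

**Proposition 6:** *If $\dim C=|N|$ and every circuit of $M$ is the sign pattern of an element of $C$, then $M$ is the oriented matroid of $C$.*

Proof: For each basis of $M$, the fundamental circuits show that $C$ projects onto $R^N$, hence bijectively. They also show that the resulting Tucker tableau of $C$ has the sign pattern prescribed by $M$. The same pivots are then available for $C$ and for $M$, and pivoting reaches all bases of either. ∎

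In particular, $M$ is realizable if the functions in all the tableaus (2.3) are locally Lipschitz. The changes of basis are then locally bi-Lipschitz. At a point where one tableau is differentiable, all of them are, and the partial derivatives have exactly the prescribed signs. The tangent space there serves as $C$.

Without such a condition this argument breaks down, because a strictly increasing function can have derivative zero almost everywhere. For networks, counting can replace differentiation.

**Theorem 3:** *Suppose an equilibrium pair has a tableau whose sign pattern has at most two nonzero entries in every column, or at most two in every row. Then its oriented matroid is realizable.*

By symmetry, consider columns. The variables $v_u$ for $u\in B$ are then free *potentials*, which we write as $p_u$. Every other variable on $T$ depends on at most two of them. Call $e\in N$ an *edge* if $v_e=h_e(p_u,p_w)$ depends on two.

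Form a graph with nodes $(u,s)$, $s=\pm1$, carrying the potentials $sp_u$. Each $e$ joins $(u,s)$ to $(w,s')$ for the two choices of signs that make $h_e$ increasing in one of $sp_u,s'p_w$ and decreasing in the other. Reversal of all signs is a symmetry of this graph, which we call *reflection*.

An *arc* $d$ is an edge of the graph with a direction, and $\bar d$ is its reverse. The level curves of $h_e$ are graphs of increasing homeomorphisms from the tail potential to the head potential. We call these the *transfer maps* of $d$. Exactly one passes through each point of the plane, and it depends continuously on that point. The transfer maps of a path are the composites of transfer maps of its arcs.

A *cycle* will mean a simple directed cycle that contains no node together with its reflection. Let $g$ be a transfer map around a cycle, with $g(p)=p$, and let $p'\ne p$. We claim that

$$\operatorname{sign}\,[(g(p')-p')(p'-p)] \tag{4.1}$$

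depends only on the cycle.

To see this, consider the potential at the starting node, the potentials off the cycle, and the variables $v_e$ on all edges of the cycle but the last. These can be prescribed freely and determine a unique point of $T$, so they form a basis. Changing $p$ to $p'$ while holding the others fixed produces a difference with the signs of a fixed fundamental cocircuit, or its negative. The sign on the last edge determines (4.1). A change of starting node merely conjugates $g$.

Call the cycle *amplifying*, *neutral* or *damping* according as (4.1) is positive, zero or negative. Reflection preserves these types, and reversal exchanges the first and last. Call a finite list of cycles *balanced* if it traverses each edge equally often in the two directions. With constant gains, the next statement would follow by multiplying the gains.

**Proposition 7:** *If a balanced list contains no damping cycle, all its cycles are neutral.*

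Proof: Take a counterexample with the fewest cycles. Suppose it contains a cycle $K=(d,d')$ of length two. Some other member $K'$ uses $\bar d$. If $K'$ is the reverse of $K$, both are neutral and can be dropped. Otherwise drop $K$ and replace $\bar d$ by $d'$ in $K'$. The new cycle is not damping, and it is amplifying if $K$ or $K'$ was. Either way we get a smaller counterexample. So all cycles have length at least three.

By a *scale* we mean a locally finite measure on $R$ that has no atoms and is positive on every nondegenerate interval. For a path $\pi$, write $\mu\le_\pi\nu$ if

$$\mu(I)\le\nu(gI)\quad\text{for all intervals } I \text{ and all transfer maps } g \text{ of } \pi. \tag{4.2}$$

If $\mu\le_{\pi\pi'}\nu$, there is a scale $\lambda$ with $\mu\le_\pi\lambda\le_{\pi'}\nu$. Indeed, every image of $\mu$ along $\pi$ is dominated by every pullback of $\nu$ along $\pi'$. We take for $\lambda$ the least measure dominating all those images.

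*Step 1: construction of scales.* Pair each occurrence of an arc in the list with an occurrence of its reverse, called its *mate*. Write the cycle of an occurrence $d$ as $d$, followed by a nonempty path $\pi(d)$, followed by a last arc. Let $\rho(d)$ be the mate of that last arc. Then $\pi(d)$ leads from the head of $d$ to the head of $\rho(d)$. Since $\rho$ permutes the occurrences, each of its orbits gives a closed walk

$$W=\pi(d)\,\pi(\rho d)\,\pi(\rho^2d)\cdots.$$

For $\delta>0$ put $P_d(q)=g(\delta)$, where $g$ is the transfer map of $d$ with $g(0)=q$. This is an increasing homeomorphism with $P_d(q)>q$. It tends to the identity, uniformly on compact sets, as $\delta\downarrow0$. Because the cycle of $d$ is not damping, every transfer map $g$ of $\pi(d)$ satisfies $g\circ P_d\ge P_{\rho(d)}\circ g$. Therefore

$$g\circ P_d\ge P_d\circ g\quad\text{for every transfer map } g \text{ of } W. \tag{4.3}$$

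Let $n_\delta(I)$ count the iterates $P_d^m(0)$, with $m$ any integer, that lie in $I$. Each interval $[q,P_d(q))$ contains exactly one of them. So (4.3) gives

$$n_\delta(gI)\ge n_\delta(I)-1.$$

The transfer maps of $W$ can send any point to any point. A compact interval $I$ is thus covered by finitely many intervals that can each be sent into a given nondegenerate interval $J$. Hence $n_\delta(I)\le c\,(n_\delta(J)+1)$, with $c$ independent of $\delta$. Also $n_\delta(J)\to\infty$.

It follows that along some sequence $\delta\downarrow0$, the measures $n_\delta/n_\delta([0,1])$ converge vaguely to a locally finite measure $\mu$. This measure is positive on nondegenerate intervals and satisfies $\mu(I)\le\mu(gI)$. An atom would force an atom at least as large at every point. So $\mu$ is a scale and $\mu\le_W\mu$.

Interpolating scales along all the walks $W$, we obtain finitely many closed chains of *links* $\mu\le_d\nu$. Each occurrence $d$ in a cycle $K$ has $|K|-2$ links.

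*Step 2: balancing the links.* Start with $m_K=|K|-2$, and let $\#d$ be the number of links on the occurrence $d$. For mates $d\in K$ and $d'\in K'$ we have

$$\#d\ge1,\qquad \#d-\#d'=m_K-m_{K'}. \tag{4.4}$$

Suppose $m_K>m_{K'}$, so that $\#d\ge2$. Let $\tau$ be the path obtained by removing $d'$ from $K'$. It has the same ends as $d$. Since $K'$ is not damping, a transfer map of $\tau$ that agrees with one of $d$ at a point is at least as large to the right of that point. Hence $\mu\le_d\nu$ implies $\mu\le_\tau\nu$.

Replace one link on $d$ by interpolated links along $\tau$, and raise $m_{K'}$ by one. This preserves (4.4), keeps the chains closed, and does not increase $\max_K m_K$. After finitely many such operations, mates have equal positive numbers of links.

*Step 3: the scales are preserved exactly.* Group the links in opposite pairs, $\mu\le_d\nu$ and $\nu'\le_{\bar d}\mu'$. We claim that for all compact nondegenerate intervals $I$ and $J$,

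$$\mu(I)\,\nu'(J)\le\mu'(I)\,\nu(J). \tag{4.5}$$

Cut $I$ into short pieces. For one piece $I_0$, lay images of $I_0$ under transfer maps of $d$ end to end, starting from the left end of $J$. Their endpoints are iterates of a continuous map without fixed points, so they eventually leave $J$. If exactly $m$ of the images fit in $J$, then

$$m\,\mu(I_0)\le\nu(J),\qquad \nu'(J)\le(m+1)\,\mu'(I_0).$$

As the pieces shrink, $m\to\infty$ uniformly. Multiplying these inequalities and summing over the pieces gives (4.5) in the limit.

Now choose an arbitrary compact nondegenerate interval at each node. For each link, form the ratio $\nu(I_{\rm head})/\mu(I_{\rm tail})$. The product of all these ratios is 1, because the chains are closed. By (4.5), each opposite pair contributes at least 1. So (4.5) is always an equality, and $\mu'=\kappa\mu$, $\nu'=\kappa\nu$ for one constant $\kappa$. The two links then give $\mu(I)=\nu(gI)$.

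Thus every edge in the list has a pair of scales, one at each end, carried exactly into each other by all its transfer maps. Fix one such pair for each edge.

*Step 4: neutrality.* Take a cycle in the list, with nodes $0,\dots,k-1$. At node $i$, let $\beta_i$ be the scale of the arriving edge and $\alpha_i$ that of the departing edge. Put $\kappa_i=\inf_I\alpha_i(I)/\beta_i(I)$.

Given $\varepsilon>0$, for every small enough $t$ there is an interval with $\beta_i(I)=t$ and $\alpha_i(I)\le(\kappa_i+\varepsilon)t$. It is found by cutting up an interval that nearly attains the infimum. Choose such intervals in succession, with

$$\beta_0(I_0)=t,\qquad \beta_i(I_i)=\alpha_{i-1}(I_{i-1}).$$

The transfer maps that match left endpoints carry each interval onto the next. They carry the last onto an interval containing $I_0$, since the cycle is not damping. Hence $t\le t\prod_i(\kappa_i+\varepsilon)$, and $\prod_i\kappa_i\ge1$. For arbitrary intervals we therefore have

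$$\prod_i\alpha_i(I_i)/\beta_i(I_i)\ge1. \tag{4.6}$$

Choose one interval at each node of the graph. By balance, the left sides of (4.6) have product 1 over the list. So equality always holds. Apply this with $I_0=[p,p']$ and its successive images under the arcs of a transfer map $g$ that fixes $p$. It gives $\beta_0(gI_0)=\beta_0(I_0)$, that is, $g(p')=p'$. Every cycle is neutral, a contradiction. ∎

**Proof of Theorem 3:** Motzkin's transposition theorem, applied to the integer incidence vectors of the cycles, gives an alternative. Either some balanced list has an amplifying cycle and no damping one, or there are numbers $\ell(d)=-\ell(\bar d)$ whose sum around every cycle has the sign (4.1). Proposition 7 excludes the first case. By averaging, we may take $\ell$ invariant under reflection.

Define a subspace $D$, with the potentials as free variables, as follows. If $d$ runs from $(u,s)$ to $(w,s')$ along $e$, and $h_e$ increases with $s'p_w$, put

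$$v_e=s'p_w-\exp(\ell(d))\,s\,p_u.$$

The two possible choices of $d$ give the same form up to a positive factor. A variable that depends on fewer than two potentials is replaced by the appropriate $\pm p_u$ or $0$.

Consider two points of $T$, with potentials $p$ and $p'$, and let $s_u=\operatorname{sign}(p'_u-p_u)$. We seek an element of $D$, with potentials $s_u\exp(y_u)$, that has the signs of their difference. The signs are automatically right except on edges joining two nodes $(u,s_u)$ and $(w,s_w)$.

For an arc $d$ from the first such node to the second, let $g$ be the transfer map with $g(s_up_u)=s_wp_w$. What is needed is

$$y_w-y_u\ge\ell(d)\quad\text{whenever}\quad s_wp'_w\ge g(s_up'_u), \tag{4.7}$$

with strict inequality on the left when it is strict on the right.

Such a system of difference constraints is solvable unless some cycle of its arcs has $\sum\ell(d)>0$, or has $\sum\ell(d)=0$ and a strict constraint. (An arc and its reverse both appear only when neither constraint is strict.) Compose the right-hand inequalities of (4.7) around a cycle. They show that it is not amplifying, and that it is damping if one of them is strict. So the system is solvable.

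Every cocircuit of $M$ is thus a sign pattern in $D$, and Proposition 6 applies to $M^*$. ∎

Counting end-to-end copies of an interval is the method of standard sequences in measurement theory [9]. There, as in Zaslavsky's work on multary quasigroups [17], additive structure is derived from exact closure conditions. Proposition 7 starts from inequalities only.

Pivoting arguments alone could not give Theorem 3, because it fails over ordered skew fields. Take positive elements $s,t$ with $st\ne ts$ in Hilbert's ordered skew field [8]. Join three nodes cyclically by triples of arcs with gains $\alpha_i,\beta_i,\gamma_i$, indexed modulo 3, where

$$(\alpha_0,\alpha_1,\alpha_2)=(1,s,t),\qquad(\beta_0,\beta_1,\beta_2)=(1,ts^{-1},s^{-1}),\qquad\gamma_i=(\alpha_i\beta_i)^{-1}.$$

The three products $\alpha_i\beta_i\gamma_i$ equal 1. The products $\alpha_i\beta_{i+1}\gamma_{i+2}$, which use the same nine arcs, are $1$, $1$ and $tst^{-1}s^{-1}\neq1$. No real gains behave this way. This linear system therefore defines an oriented matroid on twelve elements which, by Theorem 3, belongs to no equilibrium pair.

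## 5. EXISTENCE OVER ARBITRARY ORIENTED MATROIDS

The obstruction just found disappears when only (I) is required. For any oriented matroid $M$, let $S_M$ consist of the $x\in R^n$ such that

$$\max_{j:\,Y_j\ne0}Y_jx_j+\min_{j:\,Y_j\ne0}Y_jx_j=0\quad\text{for every cocircuit } Y. \tag{5.1}$$

Equivalently, for each $\lambda>0$, retaining the signs of the coordinates with $|x_j|\ge\lambda$ and replacing the others by zero gives a vector of $M$. This set is the real Bergman fan [2], [7]. Put $T_M=S_{M^*}$.

The set $S_M$ is the union of the simplicial cones spanned by chains of nonzero vectors of $M$. By the Folkman–Lawrence theorem, the complex of these chains is a sphere of dimension $|N|-1$ [4, Theorem 4.3.5]. Thus $S_M$ is a closed set homeomorphic to $R^N$, and its points have as sign patterns exactly the vectors of $M$.

**Theorem 4:** *For every oriented matroid $M$, the pair $(S_M,T_M)$ satisfies* (I).

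We prove this together with the remaining half of Theorem 1. Suppose each coordinate of a sequence is either bounded or tends to $\pm\infty$. Its *divergence pattern* is then the sign vector that records the infinite limits.

**Proposition 8:** *Let $S,T$ be monotone models of $M,M^*$, or let $(S,T)=(S_M,T_M)$. Then divergence patterns in $S$ are vectors of $M$, and those in $T$ are covectors. Moreover,* (E) *is solvable whenever every $\Gamma_j$ projects onto both axes.*

Proof: Let $\sigma$ be a divergence pattern in $S$. Suppose a cocircuit $Y$ has $Y_j\sigma_j\ge0$ for all $j$, with strict inequality at $i$. For $S_M$ this contradicts (5.1). For a monotone model, the variables of $Y$ other than $i$ can be prescribed freely. So some $x^*\in S$ satisfies $Y_j(x_j-x^*_j)\ge0$ for all $j\ne i$ along the sequence. Eventually $Y_i(x_i-x^*_i)>0$, contrary to (2.1). Hence $\sigma$ is a vector.

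In particular the projection $S\to R^N$ is proper. We claim its degree is $\pm1$. For a monotone model it is a homeomorphism. For $S_M$, consider an open chamber in which the coordinates of $x_N$ are positive and strictly ordered. For each $i\in B$, equation (5.1) for the fundamental cocircuit determines $x_i$ uniquely. On the other hand, composing the fundamental circuits in order of decreasing $x_k$ gives a chain of vectors whose open cone projects linearly onto the chamber. So the projection is a homeomorphism over the chamber, which proves the claim. The same statements hold for $T$.

Let $(p_j(y),q_j(y))$ be the unique point of $\Gamma_j$ with coordinate sum $y$. Both functions are continuous and nondecreasing, and by hypothesis both tend to $\pm\infty$ with $y$. For $0\le t\le1$ define $H_t:S\times T\to R^n$ by

$$H_t(x,v)_j=\begin{cases}x_j-(1-t)\,p_j(y_j),&j\in N,\\ x_j-(1-t)\,p_j(y_j)-t\,y_j,&j\in B,\end{cases}\qquad y=x+v.$$

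The zeros of $H_0$ are the solutions to (E). The map $H_1(x,v)=(x_N,-v_B)$ has degree $\pm1$. It remains to show that the homotopy is proper.

Suppose $H_t(x,v)$ stays bounded along an unbounded sequence. Pass to a subsequence on which $x$, $v$ and $y$ have divergence patterns, and call the first two $\sigma$ and $\tau$. If $y_j$ is bounded, so are $x_j$ and $v_j$. If $y_j\to+\infty$, both are bounded below. In that case $v_j\to+\infty$ when $j\in N$, and $x_j\to+\infty$ when $j\in B$. The case $y_j\to-\infty$ is similar.

Thus every $\sigma_j\tau_j$ is nonnegative, and sign-orthogonality makes them all zero. It follows that $\sigma_N=0$ and $\tau_B=0$. But then $\sigma=\tau=0$, a contradiction. ∎

**Proof of Theorem 4 and of sufficiency in Theorem 1:** Let $\bar x$ and $\bar v$ be as in (I). Choose points $(\bar x_j,\hat v_j)$ and $(\hat x_j,\bar v_j)$ on $\Gamma_j$, and let $r$ exceed the absolute values of all their coordinates.

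Retain the part of $\Gamma_j$ in the square $[-r,r]^2$ and continue it at both ends by open rays of slope 1. On the upper ray one has

$$x_j>\bar x_j,\qquad v_j>\bar v_j,\qquad\max\{x_j,v_j\}>r, \tag{5.2}$$

and symmetrically on the lower ray. By Proposition 8 the modified problem has a solution $(x,v)$. We show that for some $r$ this solution uses none of the added rays.

Consider first $(S_M,T_M)$, and suppose $\max_j|x_j|>r$. The signs of the coordinates of largest absolute value form a nonzero vector of $M$. Take a circuit $Z$ agreeing with it. By (5.2), $Z_jv_j>Z_j\bar v_j$ throughout $Z$. This is impossible, since $v$ and $\bar v$ both satisfy the analogue of (5.1) for $Z$. Likewise $\max_j|v_j|\le r$. So $(x,v)$ solves the original problem.

Now consider monotone models, and suppose an added ray is used for every large $r$. Pass to a sequence $r\to\infty$ on which $x$ and $v$ have divergence patterns $\sigma$ and $\tau$, and on which the same ray is used at the same index $k$. By (5.2) and symmetry, we may assume that it is the upper ray and that $\sigma_k=+1$. Take a circuit $Z$ through $k$ that agrees with $\sigma$.

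For large $r$ we have $Z_j(x_j-\hat x_j)>0$ throughout $Z$. Monotonicity of the modified curves gives $Z_j(v_j-\bar v_j)\ge0$. By (5.2) the inequality is strict at $k$. This contradicts the sign-orthogonality of $Z$ and $v-\bar v$. ∎
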